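\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsthm,amssymb,amsmath}

\newcommand{\EE}{\mathrm{E}}
\newcommand{\sgn}{\operatorname{sign}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Loss of Control in One-Round Crowd Supervision\\ with a Majority of Saboteurs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider one-round schemes in which $N$ workers label $N$ binary tasks, and a supervisor checks a few tasks and imposes penalties.
Each worker is independently rational with probability $\alpha$, and is a saboteur otherwise.
Rational workers choose their effort task by task.
Every task shows its workers a free but irrelevant tag, which is uniform over $T$ values and is unknown to the supervisor when she assigns the tasks.
The supervisor wants most labels to be correct in every equilibrium, whatever the saboteurs do.
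The cost of a scheme is the largest of four resources: checks, tasks per worker, workers per task, and penalty size.
We determine the least cost up to a polynomial, assuming that effort is at most polynomial in the inverse error and at least linear in the advantage over guessing.
For $\alpha>1/2$ the cost is constant, as in the hierarchies of de Alfaro et al.
For $0<\alpha<1/2$ it is $\min\{T,\log N\}^{\Theta(1)}$.
Moreover, if $\alpha<1/2$ and the other three resources are fixed, then a large enough constant $T$ forces every scheme to check $\Omega(N)$ tasks, even with arbitrary private messages, arbitrary reports and adaptive checks.
The upper bounds hold against colluding saboteurs who know all the solutions.
They use a virtual hierarchy, in which workers reason about logarithmically many levels although at most two are ever occupied.
\end{abstract}

\section{Introduction}

A supervisor who hands out many tasks can check few of the answers, so she must let the workers check one another.
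This is circular: a worker who expects her peers to shirk has no reason to work.
De Alfaro, Faella, Polychronopoulos and Shavlovsky \cite{dealfaro} showed that a hierarchy breaks the circle.
The supervisor checks the top level, each level checks the next, and by induction every equilibrium is truthful.
Neither the supervisor's work, nor a worker's load, nor the penalties grow with the crowd.
Their guarantee requires a crowd that is proficient on average, which keeps the mean error probability below $1/2$.

It is not evident that such a condition is needed.
Steinhardt, Valiant and Charikar \cite{svc} showed that constant supervision extracts accurate results from a crowd in which any fixed fraction is reliable and the rest is adversarial.
Their reliable workers, however, need no incentive.
Thus constant supervision can motivate a crowd that is mostly well behaved, and it can learn from a crowd that is mostly hostile.
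We ask whether it can do both at once.

We study binary tasks that are assigned and answered in one round.
A random fraction $\alpha$ of the workers is rational and chooses effort task by task; the others are \emph{saboteurs}.
Following Gao, Wright and Leyton-Brown \cite{gao}, we take into account that a task has features that are free to observe and unrelated to its solution, such as the last digit of an essay's word count.
We summarize these in a \emph{tag} with $T$ equally likely values, which the supervisor does not know when she assigns the tasks.
A scheme is effective if most of its labels are correct in every equilibrium, for every behavior of the saboteurs.
Its cost is the largest of the number of checks, the tasks per worker, the workers per task, and the penalty.

We determine the least cost up to a polynomial, under two growth conditions on effort that hold, for instance, for linear and logarithmic effort functions.
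If $\alpha>1/2$, the cost is constant.
If $0<\alpha<1/2$, it is $\min\{T,\log N\}^{\Theta(1)}$.
So when tasks have rich irrelevant content, $1/2$ is the threshold for constant supervision.
Below it, the largest crowd that can be supervised at cost $R$ has size $\exp(R^{\Theta(1)})$.

We first prove the lower bound, which applies to all one-round schemes.
It shows that, with the other resources fixed and $T$ a large enough constant, the supervisor must check a constant fraction of all tasks.
The saboteurs need not even communicate.
Each imitates a rational worker and lies about at most one task, selected by its tag.
The saboteurs nearest to the supervisor cancel the information about one class of tags, and the rational workers below them stop working on that class.
The saboteurs at the next depth cancel a second class, and so on.
After a bounded number of steps no class is left.
A general scheme has no evident notion of depth, so we construct one by a fixed point argument.

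We then show that this erosion can be made slow.
Our scheme tells each worker a level between $0$ and $O(\log N)$, but secretly populates only two levels.
All checks can then be spent on decoding the reports of one level, and the other level is scored against the result.
With a quadratic penalty, errors add up from level to level and do not multiply, so polylogarithmic resources suffice for any fixed $\alpha>0$.
When there are few tags, a rounding step stops the accumulation altogether.
These guarantees also hold in approximate equilibria with a constant slack, so they do not rest on vanishing incentives.

\section{Related Work}

Peer prediction mechanisms \cite{mrz,dg} score workers against one another.
Without ground truth they always admit uninformative equilibria.
Gao et al.\ \cite{gao} show that free common signals can make such equilibria the most attractive ones, and that for a large family of known mechanisms, adding spot checks is no more economical than using spot checks alone.
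They note that hierarchical schemes fall outside their setting.
Our lower bound covers hierarchies and all other one-round schemes, but it needs saboteurs.
Yu and Zhang \cite{speakeasy} let the supervisor sample the cheap signals and penalize reports that resemble them.
Our lower bound allows penalties that depend on all the tags.

The closest work on incentives is \cite{dealfaro}.
From it we take the effort function, the quadratic penalty, and the induction over levels.
Its workers choose one error rate for all their tasks, and there are no tags or saboteurs.
Goel and Faltings \cite{goel} propagate estimates of accuracy outward from a few gold tasks.
They obtain dominance among strategies that treat all tasks alike, in the limit of many shared tasks.
Our attack exploits the two features that their analysis leaves out: task-dependent strategies and bounded loads.

The closest work on adversaries is \cite{svc}, where the reliable workers are honest by assumption.
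The observation that adversaries can imitate an entire honest crowd appears there.
Schoenebeck, Yu and Zhang \cite{rowdy} study crowds with both rational and adversarial members and no ground truth.
They make truthful reporting approximately the best paid equilibrium, whereas we require every equilibrium to be accurate.

Williamson \cite{williamson} argued that loss of control across levels limits the size of a firm, and Calvo and Wellisz \cite{calvo} showed that suitable supervision can remove the limit.
In our model with many tags, the share of saboteurs decides which conclusion holds.

The virtual hierarchy uses the contagion argument of Rubinstein's electronic mail game \cite{rubinstein}, which was developed into a design tool in \cite{halac,mot}.
Ichihashi, Li and Zou \cite{ichihashi} use confidential assignments to shape the monitoring hierarchy that agents consider possible, with large bonuses in rare states; our penalties are bounded.
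The counting step in our lower bound is in the spirit of the critical path argument of Kajii and Morris \cite{kajii}, and of the argument in \cite{dealfaro} that workers must be told their level.
Our decoder uses the fact that a signed expander has few large singular values.
This is a case of a theorem of Anderson, Hopkins, Rajaraman and Steurer \cite{ahrs}, in a line of work going back to \cite{brs}.

\section{Crowdsourcing Model}

There are $N$ workers and $N$ tasks.
Task $i$ has a solution $\theta_i\in\{-1,+1\}$ and a tag $z_i\in\{1,\dots,T\}$.
All solutions and tags are uniform and independent, and $T$ may depend on $N$.
Independently of these and of the other workers, each worker is rational with probability $\alpha$ and is a saboteur otherwise.
We write $\partial u$ for the tasks of worker $u$, and $\partial i$ for the workers of task $i$.
Two workers are \emph{neighbors} if they share a task.

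\smallskip
\noindent{\bf Effort Function.}
The effort function $f:[0,1/2]\to[0,\infty]$ is continuous, nonincreasing and finite on $(0,1/2]$, with $f(1/2)=0$.
For each of her tasks, a rational worker chooses an error probability $e$ and pays $f(e)$.
After making all these choices she receives, for each task, a signal that differs from the solution with the chosen probability, independently of everything else.
She \emph{works on} a task if $e<1/2$.
Some of our results use the conditions
\begin{align}
f(e)&\ge c\,(1-2e) \quad\text{for some constant } c>0, \label{eq-slope}\\
f(e)&\le e^{-\kappa} \quad\text{for some constant } \kappa. \label{eq-growth}
\end{align}
Both hold for $f(e)=1-2e$ and for $f(e)=-\ln(2e)$.

\smallskip
\noindent{\bf Supervision.}
The supervisor knows $N$, $T$, $\alpha$ and $f$.
A \emph{scheme} with parameters $k,r,m$ and $B\ge1$ has three steps.
\begin{enumerate}
\item The supervisor draws an assignment and, for each worker, a private message from a finite set.
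Each worker gets a list of at most $k$ distinct tasks, and each task goes to at most $r$ workers.
The draw is independent of the solutions, the tags, and the set of saboteurs.
\item The workers simultaneously submit reports from a finite set.
\item The supervisor checks at most $m$ tasks, one after another, and learns their solutions.
She then gives each worker a penalty in $[0,B]$ and outputs a label for every task.
Each of these decisions may depend on the draw, the reports, all the tags, the earlier checks, and fresh coins.
\end{enumerate}
The \emph{cost} of the scheme is $\max\{k,r,m,B\}$.
We do not charge for computation.
The bound on $r$ rules out showing the same golden task to everyone, a practice that workers can detect by comparing assignments \cite{dealfaro}.

\smallskip
\noindent{\bf Strategies.}
The \emph{view} of a worker consists of her identity, her message, and the tags of the tasks on her list.
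We consider only views of positive probability.
A \emph{plan} consists of an error probability for each position on the list, and a map from signal vectors to reports.
A rational worker chooses a distribution over plans for each view, and she randomizes independently of the others.
Her loss is her effort plus her penalty.

The saboteurs' reports may be any joint randomized function of the solutions, the tags, the draw of step 1, and the set of saboteurs.
They do not see the rational workers' coins, signals or reports, or the coins of step 3.
Given a strategy of the saboteurs, the rational workers are in a \emph{$\delta$-equilibrium} if at every view the expected loss is within $\delta$ of the least possible.
The case $\delta=0$ is Bayes-Nash equilibrium.

A plan that uses some $e$ with $f(e)>B$ is worse than not working, and the remaining plans form a compact set.
Equilibria therefore exist, by Glicksberg's theorem \cite{glicksberg}.

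\begin{definition}
Let $0<\varepsilon\le 1/4$ and $0\le\delta\le1$.
A scheme is \emph{$(\varepsilon,\delta)$-effective} if, for every strategy of the saboteurs and every $\delta$-equilibrium, the expected fraction of wrong labels is at most $\varepsilon$.
\end{definition}

\section{Limits of One-Round Supervised Schemes}
\label{sec-lower}

In this section we show that, against a majority of saboteurs and with enough tags, every scheme with fixed $k$, $r$ and $B$ needs a linear number of checks.

\begin{theorem}
\label{th-lower}
Let $0<\alpha<1/2$.
Suppose that $f(e)\ge c(1-2e)$ for some $c\ge0$, and that $\Delta=\min\{1,\max\{c,\delta\}\}$ is positive.
For a scheme with parameters $k,r,m,B$, put
\[
J=\lceil 8k^3rB/\Delta\rceil,\qquad K=4krB/\Delta .
\]
If $T\ge J$ and the scheme is $(1/4,\delta)$-effective, then
\[
m\ \ge\ (1-2\alpha)\,N/K^{2J}.
\]
\end{theorem}

We fix the scheme and put $\eta=\Delta/(2B)$, so that $K=2kr/\eta$ and $J\ge 4k^3r/\eta$.

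\subsection{The Attack}

\noindent{\bf Colors.}
The \emph{color} of task $i$ is $1+(z_i \bmod J)$.
Since $T\ge J$, each color has probability at most $2/J$.
A view is \emph{regular} if its tasks have distinct colors, and a worker is regular if her view is.
A worker is irregular with probability at most $k^2/J$.
Moreover, for every regular view $t$,
\begin{align}
\label{eq-irregular}
\Pr[\text{some neighbor is irregular}\mid t]\ \le\ kr\binom k2\frac2J\ \le\ \eta .
\end{align}
To see this, fix the assignment and take two tasks of a neighbor.
If both belong to the worker with view $t$, their colors differ.
Otherwise one of the two tags is independent of $t$ and of the other tag.

\smallskip
\noindent{\bf Depths.}
Every regular worker will draw a \emph{depth} $\ell\in\{0,\dots,J\}$.
A plan is \emph{allowed at depth $\ell$} if it works on no task of color at most $\ell$.
Thus depth $0$ allows every plan, and depth $J$ allows no work.
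A \emph{profile} specifies:
\begin{itemize}
\item for each regular view $t$, a distribution $\lambda_t$ over depths, and for each depth $\ell$ a distribution $\sigma_{t,\ell}$ over plans allowed at depth $\ell$;
\item for each irregular view $t$, a distribution $\sigma_t$ over plans;
\item for each view $t$, a distribution $\xi_t$ over reports.
\end{itemize}

\smallskip
\noindent{\bf Behavior.}
Each saboteur independently becomes a \emph{mirror} with probability $\alpha/(1-\alpha)$, and a \emph{decoy} otherwise.
So a worker is rational, a mirror or a decoy with probabilities $\alpha$, $\alpha$ and $1-2\alpha$.
Given a profile, every regular worker draws a depth $\ell$ from $\lambda_t$, and the three kinds of workers act as follows, with all draws independent.
\begin{itemize}
\item A rational worker follows $\sigma_{t,\ell}$, or $\sigma_t$ if she is irregular.
\item A mirror simulates a rational worker, with one change.
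If it is regular and holds a task of color $\ell+1$, it negates the signal for that task before computing its report.
\item A decoy submits a report drawn from $\xi_t$.
\end{itemize}

The role of the decoys is to use up checks that a deviating worker could otherwise attract.
For a view $t$ of worker $u$, define
\[
q_t=2^k\max_y\Pr[\text{a task of $u$ is checked}\mid t,\ u\text{ submits the fixed report } y].
\]
A plan submits one of at most $2^k$ reports.
By a union bound, under any plan a task of $u$ is checked with probability at most $q_t$.
For regular $t$ and $0\le j<J$, define
\[
h_t(j)=q_t+\Pr[\text{some regular neighbor has depth less than } j\mid t].
\]
This quantity is nondecreasing in $j$.

\begin{lemma}
\label{lem-fixed}
There is a profile with the following properties.
\begin{enumerate}
\item[(a)] Each $\sigma_{t,\ell}$ minimizes the expected loss at view $t$ among the plans allowed at depth $\ell$, and each $\sigma_t$ minimizes it among all plans.
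\item[(b)] Each $\xi_t$ is supported on reports that attain the maximum in $q_t$.
\item[(c)] Each $\ell$ in the support of $\lambda_t$ satisfies $h_t(\ell-1)\le\eta$ if $\ell>0$, and $h_t(\ell)\ge\eta$ if $\ell<J$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to use plans with $f(e)\le B$ in every position.
The profiles then form a compact convex set in the weak topology.
Give each $\sigma_{t,\ell}$, $\sigma_t$ and $\xi_t$ the objective stated in (a) or (b).
Let $\lambda_t$ maximize the expectation, over $\ell\sim\lambda_t$, of $\sum_{j<\ell}(\eta-h_t(j))$.

Every objective is continuous in the profile.
It is also linear in its own component, since the loss of a plan, the check probabilities and $h_t$ depend only on the components of other workers.
The best response correspondence thus has a closed graph and nonempty convex values, so it has a fixed point \cite{glicksberg}.
Comparing an optimal $\ell$ with $\ell-1$ and $\ell+1$ gives (c).
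\end{proof}

\subsection{The Resulting Equilibrium}

Fix the profile of Lemma~\ref{lem-fixed}.
The next lemma shows that rational workers are content to obey the restrictions of their depths.

\begin{lemma}
\label{lem-eq}
The rational workers are in a $\delta$-equilibrium.
\end{lemma}

\begin{proof}
Irregular views and depth $0$ are covered by (a).
Consider a worker $u$ with a regular view $t$, and a depth $\ell\ge1$ in the support of $\lambda_t$.
All probabilities are conditional on $t$.
Let $F$ be the set of her tasks of color at most $\ell$.
Let $P$ be any plan, with error probabilities $e_i$, and let $P'$ be the same plan with $e_i=1/2$ for $i\in F$.
Then $P'$ is allowed at depth $\ell$.
Writing $\Pi(\cdot)$ for the expected penalty, we claim that
\begin{align}
\label{eq-gain}
|\Pi(P)-\Pi(P')|\ \le\ \Delta\cdot\min\Big\{1,\ \sum_{i\in F}(1-2e_i)\Big\}.
\end{align}

Let $G$ be the event that all neighbors of $u$ are regular and have depth at least $\ell-1$.
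By (\ref{eq-irregular}) and (c),
\begin{align}
\label{eq-bad}
\Pr[\text{not } G]+q_t\ \le\ \eta+h_t(\ell-1)\ \le\ 2\eta .
\end{align}
Condition on the draw of step 1, the tags, the depths, the set of decoys, and the solutions.
The reports of the other workers are then independent.
On $G$, the distribution of each of them does not depend on the solutions of the tasks in $F$.
This is clear for decoys, for non-neighbors, and for neighbors of depth at least $\ell$.

A neighbor of depth $\ell-1$ works on no task of color below $\ell$, and she holds at most one task of color $\ell$.
If she is not a decoy, she is rational or a mirror with probability $1/2$ each.
The signal that she feeds into her plan for that task is therefore a fair coin, independent of her plan and of her other signals.
So the distribution of her report does not depend on the solutions in $F$ either.

Now compare two runs with the same draw, tags, depths, decoys and supervisor's coins.
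In the first run the solutions are $\theta$, and $u$ follows $P$.
In the second run the solutions in $F$ are resampled, but $u$ keeps the signals and the report of the first run.
Her signals on $F$ are then fair coins, independent of everything else in the second run, so her expected penalty there is $\Pi(P')$.
By the previous two paragraphs, we can couple the runs so that on $G$ all reports coincide.
The checks then coincide until a task of $u$ is checked.
Hence the two penalties differ only if $G$ fails or a task of $u$ is checked in the first run.
By (\ref{eq-bad}), $|\Pi(P)-\Pi(P')|\le 2\eta B=\Delta$.

This bound holds for every plan, whatever its effort.
A signal with error $e_i$ can be generated by revealing the solution with probability $1-2e_i$, and tossing a fair coin otherwise.
As far as penalties are concerned, $P$ is thus a mixture of plans with errors in $\{0,1/2\}$ on $F$.
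All of them give rise to the same $P'$, and those different from $P'$ have total weight at most $\sum_{i\in F}(1-2e_i)$.
This proves (\ref{eq-gain}).

The effort of $P$ exceeds that of $P'$ by $\sum_{i\in F}f(e_i)\ge c\sum_{i\in F}(1-2e_i)$.
If $\Delta\le c$, then $P$ is no better than $P'$.
Otherwise $\Delta\le\delta$, and $P$ is better by at most $\delta$.
By (a), $P'$ is no better than $\sigma_{t,\ell}$.
\end{proof}

\begin{lemma}
\label{lem-count}
The expected number of regular workers of depth less than $J$ is at most $2^krmK^J/(1-2\alpha)$.
\end{lemma}

\begin{proof}
Let $Q=\sum_t\Pr[t]\,q_t$, where the sum is over the views of all workers.
By (b), a decoy with view $t$ has a task checked with probability $2^{-k}q_t$.
At most $rm$ workers hold a checked task, so $(1-2\alpha)2^{-k}Q\le rm$.

Let $n_j$ be the expected number of regular workers of depth less than $j$, so that $n_0=0$.
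If a worker with view $t$ draws a depth $\ell\le j<J$, then $h_t(j)\ge h_t(\ell)\ge\eta$ by (c).
Every worker has at most $kr$ neighbors, so
\[
\eta\, n_{j+1}\ \le\ \sum_{t\text{ regular}}\Pr[t]\,h_t(j)\ \le\ Q+kr\,n_j .
\]
As $K=2kr/\eta$, induction gives $n_j\le QK^j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-lower}]
Consider the equilibrium of Lemma~\ref{lem-eq}.
Call a task \emph{covered} if it is checked, or if some rational worker or mirror works on it.
Plans are chosen independently of the solutions.
If nobody works on task $i$, the run is independent of $\theta_i$ until $i$ is checked.
So the label of $i$ is wrong with probability at least $\frac12\Pr[i\text{ is not covered}]$.
An effective scheme must therefore cover at least $N/2$ tasks in expectation.

Irregular workers hold at most $Nk^3/J\le N/8$ tasks in expectation, and workers of depth $J$ do no work.
By Lemma~\ref{lem-count},
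\[
\frac{3N}{8}\ \le\ m+\frac{k2^krmK^J}{1-2\alpha}\ \le\ \frac{2k2^krK^J}{1-2\alpha}\,m .
\]
Since $K\ge4kr$ and $J\ge k+2$, we have $6k2^kr\le K^J$, and the bound follows.
\end{proof}

If the checked tasks are drawn in step 1, no decoys are needed.
We can then take $q_t$ to be the probability that a task of the worker is checked, so that $Q\le rm$.
For such schemes the same proof gives $m\ge N/K^{2J}$, also when $\alpha=1/2$.

\section{Virtual Hierarchical Schemes}

In this section we construct effective schemes for all $\alpha>0$.
They share one incentive structure and differ in how they decode the reports.

\smallskip
\noindent{\bf The assignment graph.}
We use the graphs of Lubotzky, Phillips and Sarnak \cite{lps}, passing to the bipartite double cover when the graph is not bipartite.
For all primes $p,q\equiv1\pmod 4$ with $q>p^3$, this gives a bipartite graph with $n=q(q^2-1)/2$ vertices on each side.
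It is regular of degree $k=p+1$, it has no $4$-cycle, and the second singular value of its biadjacency matrix is at most $2\sqrt k$.

We will need degrees at most polylogarithmic in $N$.
By the prime number theorem for progressions, we can choose $k$ within a constant factor above any such target, with $(1-\varepsilon/4)N\le n\le N$ for large $N$.
We use $n$ workers and $n$ tasks, so $r=k$.
The other workers stay idle, and the other tasks get arbitrary labels.

\smallskip
\noindent{\bf The scheme.}
Let $\gamma\in(0,1)$ be a precision parameter, and put
\[
L=\lceil\log_2(4N/\varepsilon)\rceil+1,\qquad e_0=\frac{\gamma^2}{16k^2},\qquad C=\frac{6\,(kf(e_0)+1)}{\gamma^2}.
\]

\begin{definition}
\label{def-virtual}
A \emph{virtual hierarchy} is the following scheme.
\begin{enumerate}
\item The workers are placed on one side of the graph by a uniformly random bijection.
Each worker's tasks are listed in an independent, uniformly random order.
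\item The supervisor secretly draws a \emph{scenario} $s\in\{0,\dots,L\}$, with probabilities $\pi_0=\varepsilon/4$ and $\pi_s=(1-\pi_0)2^{s-1}/(2^L-1)$ for $s\ge1$.
If $s=0$, one uniformly random worker is a \emph{junior} of level $0$, and all others get level $L$.
If $s\ge1$, each worker is, by an independent fair coin, either a \emph{senior} of level $s-1$ or a \emph{junior} of level $s$.
Each worker is told only her level.
\item For each $i\in\partial u$, worker $u$ reports a number $y_{u,i}$ from a grid in $[-1,1]$ that contains $\pm1$ and has mesh at most $\gamma/\sqrt k$.
\item The supervisor forms a \emph{reference} $\rho\in[-1,1]^n$.
If $s=0$, she checks the junior's tasks, and sets $\rho_i=\theta_i$ on them and $\rho_i=0$ elsewhere.
If $s\ge1$, a \emph{decoder} computes $\rho$ from the seniors' reports and its own checks.
\item Each junior $u$ pays $C\sum_{i\in\partial u}(y_{u,i}-\rho_i)^2$, and nobody else pays.
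The label of task $i$ is $\sgn\rho_i$, where $\sgn 0=1$.
\end{enumerate}
\end{definition}

Penalties are at most $B=4kC$.
A message has $\log_2\log_2 N+O(1)$ bits, the same order as in \cite{dealfaro}.
A worker cannot tell whether she is a senior or a junior, so she behaves in the same way in both roles.
The following lemma shows that she is then almost as accurate as the reference that she faces as a junior.

\begin{lemma}
\label{lem-response}
In every $1$-equilibrium of a virtual hierarchy, the following holds for every view $t$ of a rational worker $u$, and for the task $i$ in any fixed position of her list:
\[
\EE\big[(y_{u,i}-\theta_i)^2\mid t\big]^{1/2}\ \le\ \gamma+\EE\big[(\rho_i-\theta_i)^2\mid t,\ u\text{ is a rational junior}\big]^{1/2}.
\]
In particular, at level $0$ the left side is at most $\gamma$.
\end{lemma}

The proof is in Appendix~\ref{app-response}.
We will also use that $\sgn x\ne\theta_i$ implies $(x-\theta_i)^2\ge1$.
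Scenario $0$ and the unused tasks together contribute at most $\varepsilon/2$ to the fraction of wrong labels.
It therefore suffices to bound this fraction by $\varepsilon/2$ in each scenario $s\ge1$.

\subsection{A Majority of Rational Workers}

When $\alpha>1/2$, a vote is an adequate decoder.
The next theorem carries the conclusion of \cite{dealfaro} over to a model with tags and saboteurs.

\begin{theorem}
\label{th-majority}
Let $\alpha>1/2$ and $0<\varepsilon\le1/4$.
For all large $N$ and all $T$, there is an $(\varepsilon,1)$-effective scheme whose cost is bounded in terms of $\alpha$, $\varepsilon$ and $f$ only.
\end{theorem}

\begin{proof}
Let $\rho_i$ be the sign of the sum of the seniors' reports on task $i$.
Take $\gamma=\min\{\varepsilon,2\alpha-1\}/6$, and choose $k$ so that $\exp(-(k-1)(2\alpha-1)^2/32)\le\gamma^2/4$.
We prove by induction on the level that $\EE[(y_{u,i}-\theta_i)^2\mid t]\le4\gamma^2$ for every view and position of a rational worker.
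Level $0$ is covered by Lemma~\ref{lem-response}.

Let $u$ be a rational junior in scenario $s\ge1$, and let $i$ be one of her tasks.
Condition on the assignment, on her view, and on $\theta_i$.
For each other $v\in\partial i$, let $X_v=\theta_iy_{v,i}$ if $v$ is a rational senior, $X_v=-1$ if $v$ is a senior saboteur, and $X_v=0$ if $v$ is a junior.
The graph has no $4$-cycle, so these workers share no task other than $i$, and the $X_v$ are independent.

Conditioning on $\theta_i$ at most doubles a mean squared error.
By the inductive hypothesis, a rational senior thus has $\EE[\theta_iy_{v,i}]\ge1-\sqrt8\gamma\ge1-3\gamma$.
Therefore
\[
\EE X_v\ \ge\ \tfrac12\big(\alpha(1-3\gamma)-(1-\alpha)\big)\ \ge\ (2\alpha-1)/4 .
\]
If $\rho_i\ne\theta_i$ then $\sum_vX_v\le0$, which by Hoeffding's inequality has probability at most $\gamma^2/4$.
So the reference has mean squared error at most $\gamma^2$, and Lemma~\ref{lem-response} completes the inductive step.
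The same estimate, applied to all $k$ workers of a task, bounds the probability of a wrong label by $\gamma^2/4\le\varepsilon/2$.
\end{proof}

\subsection{Any Positive Fraction of Rational Workers}

When saboteurs can win the vote, we would like to count the rational seniors alone.
We do not know who they are.
However, on an expander the votes of all sets of workers lie near one subspace of small dimension, and a few checks can search this subspace.
For $x\in\mathbb R^n$ we write $\|x\|^2=\frac1n\sum_ix_i^2$.

\begin{lemma}[cf.\ \cite{ahrs,brs}]
\label{lem-rank}
Let $Y$ be an $n\times n$ matrix that is supported on the edges of the assignment graph and has entries in $[-1/k,1/k]$.
If $\tau>0$ and $k\ge16/\tau^4$, then $Y$ has at most $4/\tau^4$ singular values that are at least $\tau$.
\end{lemma}

We include a short proof in Appendix~\ref{app-rank}.

\smallskip
\noindent{\bf The decoder.}
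Put $\tau=\alpha\gamma/2$, and take $k\ge16/\tau^4$ with $k=O(\tau^{-4})$.
Then
\begin{align}
\label{eq-k}
\sqrt{2/(\alpha k)}\ \le\ \gamma^2/4 .
\end{align}
Let $Y_{v,i}=y_{v,i}/k$ if $v\in\partial i$ is a senior, and $Y_{v,i}=0$ otherwise.
Let $V$ be the span of the right singular vectors of $Y$ with singular value at least $\tau$.
The decoder takes a $\gamma$-net of the ball $\{x\in V:\|x\|\le2/\alpha\}$.
From each point of the net it forms two \emph{candidates}: the point with its coordinates clipped to $[-1,1]$, and its vector of signs.
By Lemma~\ref{lem-rank} and the volume bound for nets, the number of candidates can be kept at most
\[
M=2\big(1+4/(\alpha\gamma)\big)^{4/\tau^4}.
\]
The decoder checks $m_0=\lceil32\gamma^{-4}\ln(2M)\rceil$ independent, uniformly random tasks.
It returns as $\rho$ a candidate with the least squared error on these tasks.

\smallskip
\noindent{\bf How errors propagate.}
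Fix a strategy of the saboteurs and a $1$-equilibrium.
Let $a_l^2$ be the mean of $(y_{u,i}-\theta_i)^2$ for a rational worker of level $l$, where the worker and the position on her list are uniformly random.
Let $b_s^2=\EE\|\rho-\theta\|^2$ in scenario $s$.
By Lemma~\ref{lem-response}, $a_0\le\gamma$.

\begin{lemma}
\label{lem-step}
For $1\le s\le L$:
\begin{enumerate}
\item[(a)] $b_s\le a_{s-1}+4\gamma$;
\item[(b)] if $a_{s-1}^2\le1/(8T)$, then $b_s\le13\gamma$;
\item[(c)] $a_s\le b_s+2\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
All expectations are taken in scenario $s$.
Consider a uniformly random worker who is rational and has level $s-1$, and a uniformly random position on her list.
Let $g(z,\vartheta)$ be her mean report in that position, given that the task there has tag $z$ and solution $\vartheta$.
Let $g$ also denote the vector with coordinates $g_i=g(z_i,\theta_i)$.
By Jensen's inequality,
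\begin{align}
\label{eq-g}
\EE\|g-\theta\|^2=\frac1{2T}\sum_{z,\vartheta}\big(g(z,\vartheta)-\vartheta\big)^2\ \le\ a_{s-1}^2 .
\end{align}

Let $H$ be the set of rational seniors, and let $w=\frac2\alpha Y^{\top}\mathbf 1_H$ be their rescaled vote.
Condition on $z_i$ and $\theta_i$.
Then $w_i$ is the average of $k$ terms $\frac2\alpha\mathbf 1[v\in H]\,y_{v,i}$, each with mean $g_i$ and second moment at most $2/\alpha$.
Given the identities of the workers of $i$, the terms are independent, because the graph has no $4$-cycle.
The conditional mean of each term is the same function of its worker's identity.
The identities are a sample without replacement, so the covariances between the terms are at most zero.
Hence $\EE\|w-g\|^2\le2/(\alpha k)$.

The component of $w$ orthogonal to $V$ has norm at most $\frac2\alpha\tau\|\mathbf 1_H\|\le\gamma$, and $\|w\|\le2/\alpha$.
So whatever the saboteurs report, some point $x$ of the net has $\|x-w\|\le2\gamma$.
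By (\ref{eq-k}), this point satisfies
\begin{align}
\label{eq-x}
\big(\EE\|x-g\|^2\big)^{1/2}\ \le\ 3\gamma .
\end{align}

The checks are independent of the candidates and the solutions, and squared errors lie in $[0,4]$.
By Hoeffding's maximal inequality, the largest deviation between the empirical and the true squared error of a candidate has expectation at most $\sqrt{8\ln(2M)/m_0}\le\gamma^2/2$.
Therefore
\begin{align}
\label{eq-select}
b_s\ \le\ \Big(\EE\min_{\text{candidates }x'}\|x'-\theta\|^2\Big)^{1/2}+\gamma .
\end{align}

Clipping does not increase the distance to $\theta$, so (a) follows from (\ref{eq-g}), (\ref{eq-x}) and (\ref{eq-select}).

Under the hypothesis of (b), inequality (\ref{eq-g}) gives $|g(z,\vartheta)-\vartheta|\le1/2$ for \emph{every} $z$ and $\vartheta$.
So $\sgn x_i\ne\theta_i$ implies $|x_i-g_i|\ge1/2$, and thus $\|\sgn x-\theta\|\le4\|x-g\|$.
Now (\ref{eq-x}) and (\ref{eq-select}) give $b_s\le13\gamma$.

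For (c), we must take into account that the saboteurs know which juniors are rational, and may aim errors at their tasks.
Let $\omega_i$ be the number of rational juniors in $\partial i$, divided by $\alpha k/2$.
It has mean $1$ and variance at most $2/(\alpha k)$.
The mean squared error of the reference, as seen by a rational junior, is
\[
\frac1n\sum_i\EE\big[\omega_i(\rho_i-\theta_i)^2\big]\ \le\ b_s^2+\frac4n\sum_i\EE|\omega_i-1|\ \le\ b_s^2+\gamma^2,
\]
by (\ref{eq-k}).
Averaging Lemma~\ref{lem-response} over views and positions with Minkowski's inequality gives $a_s\le\gamma+\sqrt{b_s^2+\gamma^2}\le b_s+2\gamma$.
\end{proof}

\begin{theorem}
\label{th-upper}
Let $\alpha>0$ and $0<\varepsilon\le1/4$, and put $\gamma=\varepsilon/(50\min\{\sqrt T,L\})$.
For all large $N$ and all $T$, the virtual hierarchy with the above decoder is $(\varepsilon,1)$-effective.
Its parameters satisfy
\[
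k=r=O(\gamma^{-4}),\qquad m=O\big(\gamma^{-8}\log(1/\gamma)\big),\qquad B=O\big(\gamma^{-10}(1+f(e_0))\big),
\]
where $e_0=\Omega(\gamma^{10})$ and the constants depend only on $\alpha$.
In every $1$-equilibrium and at every level, the expected fraction of the rational workers' reports that have the wrong sign is at most $\varepsilon^2$.
\end{theorem}

\begin{proof}
Suppose first that $L<\sqrt T$.
Parts (a) and (c) of Lemma~\ref{lem-step} give $a_s\le a_{s-1}+6\gamma$.
So all $a_s$ and $b_s$ are at most $(6L+1)\gamma\le\varepsilon$.

Suppose next that $\sqrt T\le L$, so that $15\gamma\le1/\sqrt{8T}$.
By induction, parts (b) and (c) give $b_s\le13\gamma$ and $a_s\le15\gamma\le\varepsilon$ for all $s$.

In both cases the expected fractions of wrong signs, among the reports at each level and among the labels in each scenario $s\ge1$, are at most $\varepsilon^2\le\varepsilon/2$.
The bounds on the parameters follow from $m=\max\{k,m_0\}$ and $B=4kC$.
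\end{proof}

For constant $T$ this scheme has constant cost, for every $\alpha>0$ and every effort function.
The first case of the proof makes no use of $T$, so a supervisor who does not know $T$ can take $\gamma=\varepsilon/(50L)$.

\section{The Cost of Supervision}

We now combine the bounds.

\begin{theorem}
\label{th-main}
Fix $\alpha$, $0<\varepsilon\le1/4$ and $0\le\delta\le1$.
Let $f$ satisfy (\ref{eq-growth}) and, if $\delta=0$, also (\ref{eq-slope}).
Let $R(N,T)$ be the infimum of the costs of $(\varepsilon,\delta)$-effective one-round schemes.
There are positive constants $c_1,c_2,c_3$ such that the following holds for all large $N$ and all $T$.
\begin{enumerate}
\item If $\alpha>1/2$, then $R(N,T)\le c_2$.
\item If $0<\alpha<1/2$, then
\[
c_1\min\{T,\log N\}^{1/6}\ \le\ R(N,T)\ \le\ c_2\min\{T,\log N\}^{c_3}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
An $(\varepsilon,1)$-effective scheme is $(\varepsilon,\delta)$-effective.
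So the first part is Theorem~\ref{th-majority}, and the upper bound in the second part follows from Theorem~\ref{th-upper} and (\ref{eq-growth}).

For the lower bound, take an effective scheme of cost $R$.
In Theorem~\ref{th-lower}, $\Delta$ is a positive constant, $J=O(R^5)$ and $K=O(R^3)$.
If $T<J$, then $R=\Omega(T^{1/5})$.
Otherwise $(1-2\alpha)N\le RK^{2J}$, so $\log N=O(R^5\log(2R))=O(R^6)$.
\end{proof}

The unbounded cost needs three things at once: a majority of saboteurs, many tags, and workers who must be motivated.
Theorem~\ref{th-majority} gives constant cost without the first, and Theorem~\ref{th-upper} gives it without the second.
Without the third, constant load and supervision suffice by \cite{svc}.

\section{Conclusions}

For one-round supervision of binary tasks with many irrelevant tags, constant cost is achievable when rational workers are in the majority, and is not achievable when saboteurs are.
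In the second case, whatever the scheme, the saboteurs can remove the incentive to work on one more class of tasks at each step away from the supervisor.
A virtual hierarchy slows this loss enough that polylogarithmic resources suffice, for polynomially bounded effort and any positive fraction of rational workers.

Several questions remain open.
The exponents in Theorem~\ref{th-main} are far apart.
At $\alpha=1/2$ our lower bound covers only checks that are drawn in advance.
The lower bound also leaves out schemes that reassign disputed tasks in later rounds.
Finally, the virtual hierarchy assumes that rational workers do not reveal their levels to one another, and its decoder enumerates a net whose size is exponential in a power of $1/\gamma$.

\begin{thebibliography}{99}
\small

\bibitem{ahrs} P.~Anderson, S.~B. Hopkins, A.~Rajaraman and D.~Steurer. Faster MAX-CUT on bounded threshold rank graphs. arXiv:2511.11499, 2025.

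\bibitem{brs} B.~Barak, P.~Raghavendra and D.~Steurer. Rounding semidefinite programming hierarchies via global correlation. In \emph{FOCS}, 2011.

\bibitem{calvo} G.~A. Calvo and S.~Wellisz. Supervision, loss of control, and the optimum size of the firm. \emph{Journal of Political Economy} 86, 1978.

\bibitem{dg} A.~Dasgupta and A.~Ghosh. Crowdsourced judgement elicitation with endogenous proficiency. In \emph{WWW}, 2013.

\bibitem{dealfaro} L.~de Alfaro, M.~Faella, V.~Polychronopoulos and M.~Shavlovsky. Incentives for truthful evaluations. arXiv:1608.07886, 2016.

\bibitem{gao} X.~A. Gao, J.~R. Wright and K.~Leyton-Brown. Incentivizing evaluation via limited access to ground truth: peer-prediction makes things worse. arXiv:1606.07042, 2016.

\bibitem{glicksberg} I.~L. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. \emph{Proceedings of the AMS} 3, 1952.

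\bibitem{goel} N.~Goel and B.~Faltings. Deep Bayesian trust: a dominant and fair incentive mechanism for crowd. In \emph{AAAI}, 2019.

\bibitem{halac} M.~Halac, E.~Lipnowski and D.~Rappoport. Rank uncertainty in organizations. \emph{American Economic Review} 111, 2021.

\bibitem{ichihashi} S.~Ichihashi, F.~Li and D.~Zou. Monitoring hierarchies in knowledge production. arXiv:2609.10499, 2026.

\bibitem{kajii} A.~Kajii and S.~Morris. The robustness of equilibria to incomplete information. \emph{Econometrica} 65, 1997.

\bibitem{lps} A.~Lubotzky, R.~Phillips and P.~Sarnak. Ramanujan graphs. \emph{Combinatorica} 8, 1988.

\bibitem{mrz} N.~Miller, P.~Resnick and R.~Zeckhauser. Eliciting informative feedback: the peer-prediction method. \emph{Management Science} 51, 2005.

\bibitem{mot} S.~Morris, D.~Oyama and S.~Takahashi. Implementation via information design in binary-action supermodular games. \emph{Econometrica} 92, 2024.

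\bibitem{rubinstein} A.~Rubinstein. The electronic mail game: strategic behavior under ``almost common knowledge''. \emph{American Economic Review} 79, 1989.

\bibitem{rowdy} G.~Schoenebeck, F.-Y. Yu and Y.~Zhang. Information elicitation from rowdy crowds. In \emph{WWW}, 2021.

\bibitem{svc} J.~Steinhardt, G.~Valiant and M.~Charikar. Avoiding imposters and delinquents: adversarial crowdsourcing and peer prediction. In \emph{NIPS}, 2016. arXiv:1606.05374.

\bibitem{williamson} O.~E. Williamson. Hierarchical control and optimum firm size. \emph{Journal of Political Economy} 75, 1967.

\bibitem{speakeasy} F.-Y. Yu and Y.~Zhang. Speakeasy: auditing cheap signals in peer prediction. arXiv:2612.31719, 2026.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem-response}}
\label{app-response}

We condition throughout on $u$ being rational and having view $t$.
The tags are independent of the scenario, so the probability $\beta$ that she is a junior depends only on her level.
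We first show that $\beta\ge1/3$.
\begin{itemize}
\item At level $0$, we have $\beta=(\pi_0/n)/(\pi_0/n+\pi_1/2)$, and $\pi_1\le2^{1-L}\le\pi_0/n$.
\item At a level $0<l<L$, we have $\beta=\pi_l/(\pi_l+\pi_{l+1})=1/3$.
\item At level $L$, we have $\beta\ge(\pi_L/2)/(\pi_L/2+\pi_0)$, and $\pi_L\ge(1-\pi_0)/2\ge\pi_0$.
\end{itemize}

In this proof $y$, $\rho$ and $\theta$ denote the restrictions to her list, and $|\cdot|$ is the Euclidean norm on $\mathbb R^k$.
Let $\bar\rho(\theta)=\EE[\rho\mid\theta,\ u\text{ is a junior}]$.
The joint distribution of $y$ and $\theta$ does not depend on whether she is a junior.
When she is one, the reference is formed without her signals or report, so $y$ and $\rho$ are independent given $\theta$.
Her expected penalty is therefore
\[
C\beta\,\EE|y-\bar\rho(\theta)|^2+\text{a term that does not depend on her plan}.
\]

One available plan uses error $e_0$ on every task, applies $\bar\rho$ to the signals, and rounds to the grid.
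All signals are correct except with probability at most $ke_0$.
This plan has effort $kf(e_0)$, and it achieves
\[
\EE|y-\bar\rho(\theta)|^2\ \le\ \gamma^2/4+4k\cdot ke_0=\gamma^2/2 .
\]
Her equilibrium strategy has nonnegative effort, and its loss exceeds that of this plan by at most $1$.
Hence it satisfies
\[
\EE|y-\bar\rho(\theta)|^2\ \le\ \frac{\gamma^2}2+\frac{kf(e_0)+1}{C\beta}\ \le\ \gamma^2 .
\]
By Jensen's inequality, $\EE(\bar\rho_i(\theta)-\theta_i)^2\le\EE[(\rho_i-\theta_i)^2\mid u\text{ is a junior}]$.
The lemma now follows from Minkowski's inequality.
A junior of level $0$ occurs only in scenario $0$, where $\rho=\theta$ on her list.
\qed

\section{Proof of Lemma~\ref{lem-rank}}
\label{app-rank}

Let $W$ be the biadjacency matrix divided by $k$.
It is doubly stochastic, and $|Y_{v,i}|\le W_{v,i}$.
The matrix with entries $W_{v,i}-1/n$ has operator norm at most $2/\sqrt k\le\tau^2/2$.

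Suppose that $Y$ has $d\ge1$ singular values that are at least $\tau$.
Arrange the corresponding left and right singular vectors, of Euclidean length one, as the columns of two $n\times d$ matrices.
Call the rows of these matrices $\varphi_v$ and $\psi_i$.
By orthonormality,
\[
\sum_v|\varphi_v|^2=\sum_i|\psi_i|^2=\sum_{v,i}\langle\varphi_v,\psi_i\rangle^2=d .
\]
Let $\Phi_v=\varphi_v\otimes\varphi_v/|\varphi_v|$ and $\Psi_i=\psi_i\otimes\psi_i/|\psi_i|$, with the value $0$ for a zero row.
Then $|\Phi_v|=|\varphi_v|$ and $|\Psi_i|=|\psi_i|$, and
\[
\langle\varphi_v,\psi_i\rangle^2=|\varphi_v||\psi_i|\,\langle\Phi_v,\Psi_i\rangle,\qquad 0\le\langle\Phi_v,\Psi_i\rangle\le|\langle\varphi_v,\psi_i\rangle| .
\]
The sum of the $d$ singular values is $\sum_{v,i}Y_{v,i}\langle\varphi_v,\psi_i\rangle$.
By the Cauchy-Schwarz inequality,
\[
(\tau d)^2\ \le\ \Big(\sum_{v,i}W_{v,i}|\langle\varphi_v,\psi_i\rangle|\Big)^2\ \le\ \Big(\sum_{v,i}W_{v,i}|\varphi_v||\psi_i|\Big)\Big(\sum_{v,i}W_{v,i}\langle\Phi_v,\Psi_i\rangle\Big).
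\]
The first factor is at most $d$, because $W$ is doubly stochastic.
The second factor is at most
\[
\frac{\tau^2}2\,d+\frac1n\sum_{v,i}|\langle\varphi_v,\psi_i\rangle|\ \le\ \frac{\tau^2}2\,d+\sqrt d .
\]
Thus $\tau^2\le\tau^2/2+d^{-1/2}$, which gives $d\le4/\tau^4$.
\qed

\end{document}
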